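\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\e}{\epsilon}
\newcommand{\p}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TL}{\mathrm{TLap}}
\newcommand{\Tu}{\mathrm{Tulap}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Exactly Optimal Additive Noise in Approximate Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum amplitude and minimum power of additive noise that makes a real-valued query $(\e,\delta)$-differentially private. For $\e,\delta>0$ these quantities were known only asymptotically or numerically. We introduce the \emph{comb staircase} mechanism, whose density is piecewise constant and not monotone, and prove a matching lower bound over all noise distributions. For $\e\le 4/3$ and $\delta/\e$ below an absolute constant, the mechanism is exactly optimal on a sequence of intervals containing a constant fraction of the values of $\delta$ on a logarithmic scale. Between these intervals it is optimal within a factor $1+O(\e^3\delta)$. For all $\e>0$ and $0<\delta\le1/2$ we determine both minima with relative error at most $6(\e/2+\delta)^3$, whereas the bounds of Geng, Ding, Guo and Kumar leave a first-order gap. We also find the exact minimum power when $\e=0$ and $1/\delta$ is an integer; it is smaller than that of uniform noise.
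\end{abstract}

\section{Introduction}

Differential privacy \citep{DMNS06} limits the effect that one record can have on the distribution of a released statistic. Its approximate version \citep{DKMMN06} allows an additive slack $\delta$ besides the multiplicative slack $e^\e$. The simplest way to meet either requirement is to add independent noise to the answer, and the basic question is how little noise suffices.

For $\delta=0$ the optimal density is a staircase \citep{GV16a,SD13}. For $\e=0$, \citet{GDGK19} showed that a uniform distribution, possibly with an atom at the origin, is optimal among monotone distributions, and they expected that monotonicity could be dropped.

Less is known when both parameters are positive. Building on \citet{GV16b}, \citet{GDGK20} analyzed the truncated Laplacian mechanism and proved a lower bound under an integrality assumption on $(\e,\delta)$. The ratio of their bounds tends to $1-O(\delta)$ as $\e\to0$, to $1-\e/2+O(\e^2)$ as $\delta\to0$, and to $1$ as $\e=\delta\to0$. \citet{AR24} showed that canonical noise distributions, which include the Tulap distribution of \citet{AS18}, maximize the mass of centered intervals whose length is a multiple of the sensitivity. This also determines the minimum cost up to a relative error of first order in $\e+\delta$.

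\citet{SLW} gave converging hierarchies of linear programs for the optimum. Their computations show that optimal noise need not be monotone, and they considered it unlikely that a mechanism with few parameters could match it. \citet{LSW26} note that the computed densities peak at multiples of the sensitivity, with heights decaying by about $e^{-\e}$, and imitate this pattern with Gaussian mixtures. Our density has the same pattern. To our knowledge, no distribution has previously been proved to minimize amplitude or power exactly for a real-valued query with $\e>0$ and $0<\delta<1$.

\subsection{Our Contributions}

First, we define the comb staircase mechanism, a truncated staircase with one raised tooth on every step, and determine a tooth height for which it is private (Theorem~\ref{thm:private}).

Second, we prove a lower bound that uses a continuum of shifts of the query value and non-convex events (Theorem~\ref{thm:lower}). Under explicit conditions it equals the cost of a comb staircase.

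Third, we sharpen the tightness theorems of \citet{GDGK20} in all three of their regimes.
\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, covers $\e\le4/3$ and $\delta\le c_0\e$. It gives the exact minimum amplitude and power on intervals of $\delta$. As $\e\to0$, their logarithmic density tends to $1/2$ for amplitude and $1/\sqrt3$ for power. For the other values of $\delta$ the relative gap is $O(\e^3\delta)$. Corollary~\ref{cor:closed} gives a family of cases in closed form.
\item Theorem~\ref{thm:uniform} reduces the relative gap to $6(\e/2+\delta)^3$, with no integrality assumption and no relation between $\e$ and $\delta$.
\item Theorem~\ref{thm:zero} gives the exact limits as $\e\to0$ when $1/(2\delta)$ is an integer. It also shows that monotonicity cannot be dropped from \citet{GDGK19}.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:form} fixes notation. Section~\ref{sec:upper} presents the mechanism and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:tight} shows when they match. Section~\ref{sec:compare} compares the optimum with earlier mechanisms, and Section~\ref{sec:concl} states what remains open.

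\section{Problem Formulation}\label{sec:form}

We scale the query to have sensitivity $1$. For sensitivity $\Delta$, amplitudes are multiplied by $\Delta$ and powers by $\Delta^2$. The following is the formulation of \citet{GDGK20}.

\begin{definition}
A noise distribution $\p$ on $\R$ is \emph{$(\e,\delta)$-private}, or simply \emph{private}, if
\begin{equation}\label{eq:dp}
\p(S)\le e^\e\p(S+d)+\delta\qquad\text{for all measurable $S$ and all }|d|\le1 .
\end{equation}
For $p\in\{1,2\}$ let $L(x)=|x|^p$ and $V_p(\p)=\int L\,d\p$. The minimum amplitude $V_1^*$ and the minimum power $V_2^*$ are the infima of $V_1$ and $V_2$ over private distributions.
\end{definition}

Symmetrization preserves \eqref{eq:dp} and the cost. Convolution with a narrow uniform distribution preserves \eqref{eq:dp} and changes the cost arbitrarily little. In lower bounds we therefore assume that $\p$ is symmetric, has finite cost, and has a continuous tail $T(x)=\p((x,\infty))$. Then $V_p(\p)=2\int_0^\infty L'T$.

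\begin{lemma}\label{lem:alt}
If $\p$ is private, $0\le s\le1$ and $y_0\le y_1\le\dots\le y_{2n}$, then
\[
\sum_{i=0}^{2n}(-1)^i\big[e^\e T(y_i+1)-T(y_i+s)+\delta\big]\ge0 .
\]
In particular, $T(x)\le e^\e T(x+1)+\delta$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:dp} with $d=1-s$ and $S=\bigcup_{i<n}(y_{2i}+s,y_{2i+1}+s]\cup(y_{2n}+s,\infty)$.
\end{proof}

Except in Theorem~\ref{thm:zero}, we assume $\e>0$ and $0<\delta\le1/2$. Put
\[
b=e^{-\e},\quad a=\frac{1-b}2+b\delta,\quad A_0=\frac1\e\log\Big(1+\frac{e^\e-1}{2\delta}\Big),\quad S_n=\sum_{j=0}^{n-1}b^j,\quad \eta_n=\frac{b^n}{S_n}.
\]
Note that $(1+\eta_n)S_n=S_{n+1}$. The truncated Laplacian density is proportional to $e^{-\e|x|}$ on $[-A_0,A_0]$, and $A_0\ge1$. The integrality assumption of \citet{GDGK20} says that $A_0$ is an integer. All constants in $O(\cdot)$ and $\asymp$ are absolute.

\section{Upper Bound: Comb Staircase Mechanism}\label{sec:upper}

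A truncated monotone density spends its whole allowance $\delta$ at the shift $d=1$, on the last unit of its support. At the shift $1-s$, an amount proportional to $s$ is left over. A periodic modulation of the density does not affect likelihood ratios at the shift $1$, and it costs an amount proportional to $s$ at the shift $1-s$. We choose the modulation so that the two amounts cancel.

\begin{definition}[Comb Staircase Distribution]\label{def:comb}
Let $0<r<\gamma\le1/2$ and $\eta\ge0$. For $j=0,1,2,\dots$ define
\[
g(x)=b^j\big(1+\eta\,\mathbf 1\{|x-j|<r\}\big),\qquad x\in(j-1+\gamma,\,j+\gamma].
\]
Let $c=a/\int_0^1g$, let $G(x)=\frac12-c\int_0^xg$ for $x\ge\gamma-1$, and let $A$ be the zero of $G$. The distribution $\p_{\gamma,r,\eta}$ has density $f(x)=c\,g(|x|)$ on $[-A,A]$.
\end{definition}

We call $(j-r,j+r)$ tooth $j$. We write $\beta=1-\gamma-r$ for the distance from the start of a step to its tooth. Since $g(x+1)=bg(x)$,
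\begin{equation}\label{eq:rec}
G(x)=e^\e G(x+1)+\delta\qquad(x\ge\gamma-1).
\end{equation}
At integers, $G(j)=\frac12-aS_j$ has the sign of $A_0-j$. Hence $A$ exists, $\lfloor A\rfloor=\lfloor A_0\rfloor$, and $A=A_0$ if $A_0$ is an integer. On $[-\gamma,\infty)$ the tail of $\p_{\gamma,r,\eta}$ is $\max(G,0)$. By \eqref{eq:rec}, the interval $[A-1,A]$ has mass $\delta$. The choice $\gamma=1/2$, $\eta=0$ gives the Tulap distribution.

\begin{theorem}\label{thm:private}
If $\eta\le\min(\eta_k,e^\e-1)$ and $A\le k+\gamma+2r$ for some integer $k\ge1$, then $\p_{\gamma,r,\eta}$ is private.
\end{theorem}

\begin{proof}
By symmetry it suffices to show that $H(s)=\int(f(x)-e^\e f(x+1-s))_+dx\le\delta$ for $0\le s\le1$. The points $x>A-1+s$ contribute $\delta-\int_{A-1}^{A-1+s}f$.

For $-A\le x\le A-1+s$, the step indices of $|x|$ and $|x+1-s|$ differ by at most one. Since $1+\eta\le e^\e$, the integrand vanishes unless the index increases, $x$ lies in a tooth, and $x+1-s$ does not. In that case $x$ lies in a tooth $j\ge0$ with $j+\gamma<A$, and $x+1-s\in(j+\gamma,j+1-r]$. For each $j$ these points lie in $(j-r,j-r+s]$ and have measure at most $\min(s,\beta)$. The integrand there is $c\eta b^j$.

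If $A\le k+\gamma$, only $j<k$ occurs and $f\ge cb^k$ on its support. Thus $H(s)\le\delta-cb^ks+c\eta S_ks\le\delta$.

Otherwise $j\le k$ and $f\ge cb^{k+1}$ on its support. The contributing part of tooth $k$ has measure at most $\omega(s)=(\min(A-1,k-r)+s-k+r)_+$, so
\[
H(s)\le\delta-\int_{A-1}^{A-1+s}f+c\eta S_k\min(s,\beta)+c\eta b^k\omega(s).
\]
For $s\le\beta$, the interval $(A-1,A-1+s)$ lies in $(k-1+\gamma,k+r)$ and meets tooth $k$ in length $\omega(s)$. The right side is then $\delta-cs(b^k-\eta S_k)\le\delta$. For $s>\beta$ its derivative is at most $cb^k(\eta-b)$, which is nonpositive because $\eta_k\le b$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

Fix a comb staircase and any private $\p$, and put $R=T-G$ on $[-\gamma,\infty)$. Let $\ell=L'\mathbf 1_{(0,A)}$. Then
\begin{equation}\label{eq:diff}
V_p(\p)-V_p(\p_{\gamma,r,\eta})\ge2\int\ell R .
\end{equation}
The function $R$ is odd on $[-\gamma,\gamma]$. By Lemma~\ref{lem:alt} and \eqref{eq:rec}, it satisfies $R(x+1)\ge bR(x)$. The first lemma uses only these facts. Constraints of this kind, for half-lines and the unit shift, underlie the bounds of \citet{GV16b} and \citet{AR24}.

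\begin{lemma}\label{lem:unit}
Let $Y$ be bounded with compact support in $[-\gamma,\infty)$, and let $Z(t)=\sum_{j\ge0}b^jY(t+j)$. Suppose that, almost everywhere:
\begin{itemize}
\item[(a)] on $(-\gamma,\gamma)$, $Z$ is even and $Y(t+j)\ge0$ for all $j\ge1$;
\item[(b)] on $(\gamma-1,-\gamma)$, $Z=0$ and the negative terms of $(Y(t+j))_{j\ge1}$ precede the positive ones.
\end{itemize}
Then $\int YR\ge0$.
\end{lemma}
\begin{proof}
In case (a), $\sum_jY(t+j)R(t+j)\ge Z(t)R(t)$, which integrates to zero over $(-\gamma,\gamma)$. In case (b), $\rho_j=b^{-j}R(t+j)$ is nondecreasing for $j\ge1$. If $i$ is an index at which the sign changes, then $\sum_jb^jY(t+j)\rho_j\ge\rho_iZ(t)=0$.
\end{proof}

A shift $1-s$ compares the masses of intervals of the same length $s$. The next lemma lets us compare families of intervals whose lengths are distributed differently.

\begin{lemma}\label{lem:split}
Let $0<\beta\le B$. Let $\nu$ on $(0,\beta)$ and $\mu$ on $(0,B)$ be nonnegative functions of bounded variation with $\int s\nu(s)ds=\int s\mu(s)ds$. Put $\sigma=\nu-\mu$ on $(0,\beta)$, and suppose that $\sigma$ is nonincreasing or, more generally, that
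\begin{equation}\label{eq:split}
\int_{(0,\beta)}\frac{(d\sigma)^+(s)}{\chi(s)}\le1,\qquad \chi(s)=\int_\beta^B\frac{2\mu(z)}z\min\Big\{1,\frac{(z-\beta)^2}{s^2}\Big\}dz .
\end{equation}
Then $\int m\nu\ge\int m\mu$ for every continuous subadditive function $m$ on $[0,B]$.
\end{lemma}
\begin{proof}
Let $I(z)=\int_0^zm$. The first moments agree, so we may subtract a multiple of $s$ from $m(s)$ and assume $I(\beta)=0$. Integrating $m(z)\le m(s)+m(z-s)$ over $s\in(v,z-v)$ gives
\begin{equation}\label{eq:sub}
(z-2v)m(z)\le2\big(I(z-v)-I(v)\big),\qquad0\le v\le z/2 .
\end{equation}
The case $v=0$ is the standard fact that $I(z)/z^2$ is nonincreasing. So $I\ge0$ on $(0,\beta]$, while $I\le0$ and $m\le0$ on $[\beta,B]$. For $0<s<\beta<z$, take $v=\min(s,z-\beta)$ in \eqref{eq:sub}. Since $z-v\ge\beta$,
\[
zm(z)\le(z-2v)m(z)\le-2I(v)\le-2(v/s)^2I(s).
\]
Hence $\Gamma:=-\int_\beta^Bm\mu\ge\chi(s)I(s)\ge0$ for every $s<\beta$. Integration by parts now gives
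\[
\int m\nu-\int m\mu=\Gamma-\int_{(0,\beta)}I\,d\sigma\ge\Gamma-\int_{(0,\beta)}I\,(d\sigma)^+\ge0.\qedhere
\]
\end{proof}

We now specify the parameters. Let $n\ge1$ and $\eta=\eta_n$, and put
\[
K(t)=\sum_{j\ge0}b^j\ell(t+j),\qquad D(t)=K(t)-K(-t)=\sum_{j\in\Z:\,|t+j|<A}b^{|j|}L'(t+j)\quad(0<|t|<\tfrac12).
\]
We choose $\gamma$ and $r$ to solve the \emph{balance equations}
\begin{align}
\int_{\gamma-1}^{-\gamma}K(t)\,dt&=\int_r^\gamma D(t)\,dt,\label{eq:b1}\\
-\int_{\gamma-1}^{-\gamma}tK(t)\,dt&=\int_0^\gamma tD(t)\,dt+\eta_n\int_0^rtD(t)\,dt.\label{eq:b2}
\end{align}
Here $A$ depends on $\gamma$ and $r$ through Definition~\ref{def:comb}. Given a solution, define
\[
\varphi(t)=\frac1{S_{n+1}}\begin{cases}\int_{\gamma-1}^tK,&\gamma-1\le t\le-\gamma,\\[2pt] \int_r^{-t}D,&-\gamma\le t\le-r,\end{cases}
\qquad\psi(t)=\frac1{2S_n}\int_{|t|}^rD\quad(|t|\le r).
\]
Equation \eqref{eq:b1} makes $\varphi$ continuous. Integration by parts and \eqref{eq:b2} give
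\[
\int\varphi=\frac{1+\eta_n}{S_{n+1}}\int_0^rtD(t)\,dt=\int\psi .
\]
The \emph{layer measure} of a continuous function $F\ge0$ places a unit mass at the length of each component of $\{F>h\}$ and integrates over $h>0$. Its first moment is $\int F$.

\begin{theorem}[Lower Bound on Minimum Noise Amplitude and Power]\label{thm:lower}
Suppose that \eqref{eq:b1} and \eqref{eq:b2} hold, and that:
\begin{itemize}
\item[(C1)] $A\ge n+1-\gamma$;
\item[(C2)] $D>0$ on $(r,\gamma)$, $|D|\le2S_n$ on $(0,r)$, and $\psi\ge0$;
\item[(C3)] $\beta\le2r$, and the layer measures of $\varphi$ and $\psi$ have densities $\nu$ and $\mu$ satisfying the hypotheses of Lemma~\ref{lem:split} with $B=2r$.
\end{itemize}
Then $V_p^*\ge V_p(\p_{\gamma,r,\eta_n})$. If also $A\le n+\gamma+2r$ and $\eta_n\le e^\e-1$, then $\p_{\gamma,r,\eta_n}$ is private and equality holds.
\end{theorem}

\begin{proof}
Define
\[
Q(z)=-\sum_{j=0}^{n-1}R(z+j),\qquad m(s)=\max\{Q(z+s)-Q(z):-r\le z\le r-s\}.
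\]
The function $m$ is continuous on $[0,2r]$. Cutting an interval in two shows that it is subadditive.

Let $\gamma-1\le y\le-\gamma\le y'\le-r$ and $s=y'-y$, and let $[z,z+s]\subset[-r,r]$. Apply Lemma~\ref{lem:alt} with $y_{2j}=y+j$ and $y_{2j+1}=z+j$. If $T$ is replaced by $G$, then by \eqref{eq:rec} the $i$th bracket becomes $G(y_i)-G(y_i+s)$. The alternating sum is then $cs(S_{n+1}-(1+\eta_n)S_n)=0$. Subtracting this identity gives
\[
\sum_{j=0}^n\big[e^\e R(y+j+1)-R(y'+j)\big]\ge\sum_{j=0}^{n-1}\big[e^\e R(z+j+1)-R(z+s+j)\big]\ge Q(z+s)-Q(z).
\]
So the left side is at least $m(y'-y)$.

The function $\varphi$ increases up to $-\gamma$ and then decreases, so its superlevel sets are intervals $(y,y')$ of this form. Integrate over the levels and apply Lemma~\ref{lem:split}:
\[
\frac1{S_{n+1}}\sum_{j=0}^n\Big[e^\e\int_{\gamma-1}^{-\gamma}K(t)R(t+j+1)\,dt-\int_r^\gamma D(t)R(j-t)\,dt\Big]\ge\int m\nu\ge\int m\mu .
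\]
On each component of $\{\psi>h\}$, the increment of $Q$ is at most $m$ of its length. Therefore
\[
\int m\mu\ge-\int\psi'Q=\frac1{2S_n}\int_{-r}^rDQ .
\]
Since $D$ is odd, the last two displays say that $\int wR\ge0$, where
\[
w(t+j)=\begin{cases}
e^\e K(t)/S_{n+1},&\gamma-1<t<-\gamma,\quad1\le j\le n+1,\\
D(t)/S_{n+1},&-\gamma<t<-r,\quad0\le j\le n,\\
D(t)/(2S_n),&|t|<r,\quad0\le j\le n-1,
\end{cases}
\]
and $w=0$ elsewhere.

We apply Lemma~\ref{lem:unit} to $Y=\ell-w$. On $(\gamma-1,-\gamma)$, $(-\gamma,-r)$, $(-r,r)$ and $(r,\gamma)$, the function $Z(t)$ equals
\[
0,\qquad K(-t),\qquad\tfrac12\big(K(t)+K(-t)\big),\qquad K(t),
\]
respectively. Condition (a) follows from (C2) and the fact that $\ell\ge1$ on $(\frac12,A)$. For $t\in(\gamma-1,-\gamma)$, (C1) shows that $Y(t+j)$ is nondecreasing for $1\le j\le n+1$. Moreover, $e^\e K(t)/S_{n+1}$ does not depend on $j$, and $Y(t+j)\ge0$ for $j>n+1$. This gives (b).

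Hence $\int\ell R=\int YR+\int wR\ge0$, and \eqref{eq:diff} gives the bound. The last assertion follows from Theorem~\ref{thm:private}.
\end{proof}

\section{Tightness of the Lower and Upper Bounds}\label{sec:tight}

We first show that the balance equations have a solution satisfying (C2) and (C3) whenever $\delta/\e$ is small. Put $u=1/(e^\e-1)$ and
\[
\gamma_0=\begin{cases}\big(u(u+1)\big)^{1/2}-u,&p=1,\\ \big(u(u+\frac12)(u+1)\big)^{1/3}-u,&p=2,\end{cases}\qquad r_0=\big(\gamma_0^p-u(1-2\gamma_0)\big)^{1/p}.
\]
Here $\gamma_0$ is the optimal staircase parameter of \citet{GV16a}. Define $\kappa_-$ and $\kappa_+$ by
\[
\frac{1-b^{\kappa_-}}{1-b}=\frac{\gamma_0+b(1-2\gamma_0)}{\gamma_0+b(1-\gamma_0)},\qquad
\frac{1-b^{\kappa_+}}{1-b}=\frac{\gamma_0+2br_0}{\gamma_0+b(1-\gamma_0)}.
\]

\begin{theorem}[Exact Minimum Noise Amplitude and Power]\label{thm:main}
There are absolute constants $c_0,C>0$ with the following property. Let $p\in\{1,2\}$, $0<\e\le4/3$, $0<\delta\le c_0\e$ and $\zeta=(\delta/\e)\log(\e/\delta)$. For every integer $n\in[A_0-2,A_0]$, the balance equations have a solution with $|\gamma-\gamma_0|,|r-r_0|\le C\zeta$ for which the following hold.
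\begin{itemize}
\item[(i)] If $n+1-\gamma\le A\le n+\gamma+2r$, then $\p_{\gamma,r,\eta_n}$ is private and
\[
V_p^*=V_p(\p_{\gamma,r,\eta_n}).
\]
This is the case whenever $\kappa_-+C\zeta\le A_0-n\le\kappa_+-C\zeta$. The difference $\kappa_+-\kappa_-$ is at least $1/C$, and as $\e\to0$ it tends to $1/2$ for $p=1$ and to $1/\sqrt3$ for $p=2$.
\item[(ii)] If $p=2$, $\e\le1/2$ and $A_0$ is an integer, then (i) applies with $n=A_0-1$.
\item[(iii)] For every such $\delta$, with $n=\lfloor A_0\rfloor-1$, the distribution $\p_{\gamma,r,\eta_{n+2}}$ is private and
\[
V_p^*\le V_p(\p_{\gamma,r,\eta_{n+2}})\le(1+C\e^3\delta)\,V_p^* .
\]
\end{itemize}
\end{theorem}

\begin{proof}
We take $c_0$ small throughout. Then $n\ge1$, $A\in[n,n+2]$, $b^n\asymp\delta/\e$, $n=O(\e^{-1}\log(\e/\delta))$, $S_n=(1+O(\zeta))/(1-b)$ and $\eta_n=O(\delta)$. In particular $\eta_n\le e^\e-1$. Also $u>1/3$.

\medskip\noindent 1. \emph{Estimates for $K$ and $D$.} Let $N=(1+2u)^{p-1}\asymp\e^{1-p}$. For any cutoff $A\in[n,n+2]$,
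\begin{equation}\label{eq:est}
\begin{aligned}
K(t)/N&=u+(p-1)\frac{u(2t+1)}{1+2u}+O(\zeta/\e)&&(-1<t<0),\\
D(t)/N&=L'(t)+O(\zeta)&&(0<t<\tfrac12).
\end{aligned}
\end{equation}
The main terms are the sums without cutoff. The terms omitted from $K$ total at most $\sum_{j\ge n}pj^{p-1}b^j=O(\zeta N/\e)$. Among the terms omitted from $D$, pair $j$ with $-j$. Each pair contributes $0$ if $p=1$ and $4tb^{|j|}$ if $p=2$. At most one term is unpaired, and it is $O(n^{p-1}b^n)$. The total is $O(\zeta N)$.

On the intervals in \eqref{eq:est}, each of $K$ and $D$ is nondecreasing apart from at most one downward jump, where some $|t+j|$ crosses $A$. The jump has size $O(\zeta N)$.

\medskip\noindent 2. \emph{Solving the balance equations.} Use the variables $r$ and $h=u\xi$, where $\xi=1-2\gamma$. Restrict to $h\le1$ and $\xi\le1/2$. By \eqref{eq:est}, the equations become
\begin{equation}\label{eq:red}
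h-\gamma^p+r^p+O(\zeta)=0,\qquad\Psi(h)+O(\zeta)=0,
\end{equation}
with continuous error terms, where
\[
\Psi(h)=\frac h2-\frac{p\gamma^{p+1}}{p+1}-(p-1)\frac{u\xi^3}{6(1+2u)} .
\]
We have $\Psi'\ge1/2$, because $\gamma\ge\xi/2$. Expanding $(\gamma+u)^{p+1}$ shows that $\Psi=0$ is equivalent to $\gamma=\gamma_0$. So $(\gamma_0,r_0)$ solves \eqref{eq:red} without the error terms. Let $\xi_0,h_0,\beta_0$ be the corresponding values.

For $p=1$ we have $\gamma_0=1/(1+e^{\e/2})>0.339$, $h_0=\gamma_0^2$, $r_0=\gamma_0(1-\gamma_0)$ and $\beta_0=(1-\gamma_0)^2$.

For $p=2$ we have $\Psi(0)<0$ and $\Psi\ge h/2-((1-\xi)^3+\xi^3)/12$. The right side is positive at $\xi=1/4$. Hence
\begin{equation}\label{eq:p2}
0<\xi_0<\tfrac14,\qquad\tfrac43\gamma_0^3\le h_0\le\tfrac16\big((1-\xi_0)^3+\xi_0^3\big)\le\tfrac16,\qquad r_0^2\ge\tfrac1{12}-\tfrac14\xi_0^2>\tfrac1{16}.
\end{equation}

In both cases the quantities
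\begin{equation}\label{eq:margin}
h_0,\qquad r_0,\qquad\gamma_0-r_0,\qquad2r_0-\beta_0,\qquad2(\gamma_0+r_0)-1
\end{equation}
are bounded below by a positive absolute constant. Consider the rectangle $|h-h_0|\le C_1\zeta$, $|r-r_0|\le C_2\zeta$. For large $C_1$, the second expression in \eqref{eq:red} has opposite signs on the sides $h=h_0\pm C_1\zeta$. For $C_2$ large in terms of $C_1$, the first has opposite signs on the other two sides. By the Poincar\'e--Miranda theorem they have a common zero. The quantities \eqref{eq:margin} remain bounded below at this solution.

\medskip\noindent 3. \emph{Condition (C2).} By \eqref{eq:est}, $D>0$ on $(r,\gamma)$, and $\int_t^rD\ge N(r-t)(r^{p-1}-O(\zeta))>0$ for $0\le t<r$. For $p=1$ we have $|D|\le1$. For $p=2$ we have $|D|\le N(2r+O(\zeta))\le2S_n$ on $(0,r)$, since $N\le2/(1-b)$ and $r$ is bounded away from $1/2$.

\medskip\noindent 4. \emph{Condition (C3).} Let $(y,-t)$ be the superlevel interval of $\varphi$ of length $s$. Then
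\[
\nu(s)=\frac1{S_{n+1}}\Big(\frac1{K(y)}+\frac1{D(t)}\Big)^{-1}.
\]
Both $y$ and $t$ decrease as $s$ grows. The function $(1/K+1/D)^{-1}$ is increasing and $1$-Lipschitz in each of $K$ and $D$. By Step 1, the total increase of $\nu$ is $O(\zeta N/S_n)$.

If $D\ge0$ on $(0,r)$, then $\mu(s)=D(s/2)/(4S_n)$, whose total decrease is $O(\zeta N/S_n)$. Otherwise $p=2$, and $D<0$ on a single interval $(t_1,t_2)$, where $t_1=\operatorname{dist}(A,\Z)$ and $t_2=O(\zeta)$. The formula for $\mu$ then holds for $s>2(2t_2-t_1)$. Above the level $\psi(t_1)$, the graph of $\psi$ consists of parabolic caps over $(-t_1,t_1)$ and $\pm(t_1,2t_2-t_1)$. Each cap contributes to $\mu$ a function that rises linearly from $0$ to $O(\zeta N/S_n)$ and then drops to $0$. So the same bound on the total decrease holds.

Thus $(d\sigma)^+$ has mass $O(\zeta N/S_n)$. On the other hand, $\mu\asymp N/S_n$ on $(\beta,2r)$, and $2r-\beta$ is bounded below. So $\chi\asymp N/S_n$ on $(0,\beta)$, and \eqref{eq:split} holds.

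\medskip\noindent 5. \emph{Parts (i) and (ii).} The first assertion of (i) now follows from Theorem~\ref{thm:lower}. Since $G(A)=0$ and $\frac12=a(1-b^{A_0})/(1-b)$,
\[
\frac{\int_0^{A-n}g}{\int_0^1g}=\frac{\frac12-aS_n}{ab^n}=\frac{1-b^{A_0-n}}{1-b}.
\]
At $A-n=1-\gamma$ and $A-n=\gamma+2r$, the left side is within $O(\zeta)$ of the ratios that define $\kappa_-$ and $\kappa_+$. The map $x\mapsto(1-b^x)/(1-b)$ has derivative $\asymp1$ on $[0,2]$. This proves the sufficient condition on $A_0$.

The two ratios differ by at least $b(2(\gamma_0+r_0)-1)$, which bounds $\kappa_+-\kappa_-$ from below. As $\e\to0$ we have $\gamma_0\to1/2$ and $\kappa_+-\kappa_--2r_0\to0$. Also $r_0\to1/4$ for $p=1$ and $r_0^2\to1/12$ for $p=2$.

For $p=2$ and $\e\le1/2$, \eqref{eq:p2} gives $\xi_0\le(\sqrt e-1)/6<0.11$, so $\gamma_0>0.445$ and $r_0>0.283$. Then $1-\gamma<1<\gamma+2r$. Since $A=A_0=n+1$, this proves (ii).

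\medskip\noindent 6. \emph{Part (iii).} Here $A\ge n+1$, so $V_p^*\ge V_p(\p_{\gamma,r,\eta_n})$ by Theorem~\ref{thm:lower}. Mark the objects belonging to $\p_{\gamma,r,\eta_{n+2}}$ with a tilde. As $\tilde A<n+2$, Theorem~\ref{thm:private} with $k=n+2$ shows that this distribution is private.

The function $J=\tilde G-G$ satisfies $J(x+1)=bJ(x)$ and is odd on $[-\gamma,\gamma]$. We have $\eta_n-\eta_{n+2}=\eta_n(1+b)/S_{n+2}=O(\e\delta)$ and $a=O(\e)$. Hence $J=O(\e^2\delta)$ on $[\gamma-1,\gamma]$. By \eqref{eq:est},
\[
V_p(\p_{\gamma,r,\eta_{n+2}})-V_p(\p_{\gamma,r,\eta_n})\le2\int_0^{\tilde A}L'J=2\int_{\gamma-1}^{-\gamma}\tilde KJ+2\int_0^\gamma\tilde DJ=O(N\e^2\delta)=O(\e^{3-p}\delta).
\]
The density of $\p_{\gamma,r,\eta_n}$ is $O(\e)$, so its cost is at least a constant times $\e^{-p}$. This proves (iii).
\end{proof}

For the amplitude, the balance equations can be solved explicitly when $A=n+1-\gamma$, and no smallness assumption is needed.

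\begin{corollary}[Closed Form]\label{cor:closed}
Suppose $S_{n+2}\le4bS_n$ and $b^n(1+b)\le1$. For each $\e<\log4$ this holds for all large $n$. Put $\eta=\eta_n$ and
\[
\xi=\frac1{1+2bS_{n+1}+2\sqrt{bS_nS_{n+2}}},\qquad\gamma=\frac{1-\xi}2,\qquad r=\xi\sqrt{bS_nS_{n+2}},
\]
and $M=\gamma+\eta r+(1+2\eta r)bS_n+b^{n+1}\xi$. Then at $\delta=b^n(2\gamma+2\eta r+b\xi)/(2M)$,
\[
V_1^*=\frac1M\Big((1+2\eta r)\sum_{j=1}^njb^j+(n+1)b^{n+1}\xi\Big).
\]
\end{corollary}
\begin{proof}
With $A=n+1-\gamma$ we have $M=\int_0^Ag$ and $2M\delta=\int_{A-1}^Ag$. The identity $M=\int_0^1g+b(M-2M\delta)$ gives $c=1/(2M)$, so $A$ is the cutoff of Definition~\ref{def:comb}.

Now $D=1$ on $(0,\gamma)$ and $K=bS_{n+1}$ on $(\gamma-1,-\gamma)$. The balance equations read $\xi bS_{n+1}=\gamma-r=\gamma^2+\eta r^2$. The stated values satisfy them, as one checks using $1+bS_{n+1}=S_{n+2}$. The densities $\nu$ and $\mu$ are constant. The hypotheses give $\xi\le\beta=\xi S_{n+2}\le2r$ and $\eta\le e^\e-1$, so all conditions of Theorem~\ref{thm:lower} hold. The displayed value is $M^{-1}\int_0^Axg(x)dx$, simplified by the second balance equation.
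\end{proof}

Next we allow arbitrary $\e$ and $\delta$. Let $V_p^{\Tu}$ be the cost of the Tulap distribution, and put
\[
\tau=\frac{e^\e-1+2\delta}{e^\e+1}\le\frac\e2+\delta .
\]

\begin{theorem}[Third-Order Tightness]\label{thm:uniform}
For all $\e>0$ and $0<\delta\le1/2$,
\[
0\le V_1^{\Tu}-V_1^*\le\tfrac32\tau^2,\qquad0\le V_2^{\Tu}-V_2^*\le\tfrac12\tau .
\]
In particular, $(1-6\tau^3)V_p^{\Tu}\le V_p^*\le V_p^{\Tu}$ for $p=1,2$.
\end{theorem}
\begin{proof}
Take $\gamma=1/2$ and $\eta=0$, so that $c=\tau$. Privacy follows from Theorem~\ref{thm:private}. For $|t|<1/2$ let $W(t)=\sum_{|t+j|<A}b^{|j|}$. Let $F$ be an even, $1$-periodic Lipschitz function with $F'=-D/W$ on $(-\frac12,\frac12)$.

For $0<t<1/2$, the indices in $D$ and $W$ form a set $\{-i,\dots,i\}$ or $\{-i-1,\dots,i\}$ containing $-1$ and $0$. So $W$ takes at most two values, whose ratio is at most $3/2$, and its mean is $1/\tau$. For $p=1$ we have $0\le D\le1$, so $\operatorname{osc}F\le3\tau/4$. For $p=2$ we have $2t-1\le D/W\le2t$, so $\operatorname{osc}F\le1/4$. In both cases $|F'|\le1$, and thus $L'+F'\ge0$ on $(\frac12,\infty)$.

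For $Y=(L'+F')\mathbf 1_{(0,A)}$ we get $Z(t)-Z(-t)=D(t)+F'(t)W(t)=0$. By Lemma~\ref{lem:unit} and the argument for \eqref{eq:diff}, the Tulap distribution minimizes $\int(L+F)\,d\p$ over private $\p$.

Adding \eqref{eq:dp} for a set to the reverse constraint for its complement shows that a private $\p$ is within total variation $\tau$ of its shift by any $d\in[0,1]$. Averaging over $d$ gives $|\int F\,d\p-\int_0^1F|\le\tau\operatorname{osc}F$. Therefore $V_p^*\ge V_p^{\Tu}-2\tau\operatorname{osc}F$. Finally, the Tulap density is at most $\tau$, so $V_1^{\Tu}\ge1/(4\tau)$ and $V_2^{\Tu}\ge1/(12\tau^2)$.
\end{proof}

The last regime is $\e\to0$ with $\delta$ fixed.

\begin{theorem}[Exact Minimum at $\e=0$]\label{thm:zero}
Let $\e=0$ and $\delta=1/k$ for an integer $k\ge2$. Let $r$ be the positive root of $16r^3=(k-1)(1-12r^2)$. Then
\[
V_2^*=\frac1{12\delta^2}-\frac{4r^3}{3(k-1)} .
\]
If $k$ is even, then $V_1^*=1/(4\delta)$. These are also the limits of $V_2^*$ and $V_1^*$ as $\e\downarrow0$.
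\end{theorem}
\begin{proof}
We have $1/4\le r<1/2$. Put $z_j=j-(k-1)/2$ for $0\le j<k$, $\eta=1/(k-1)$ and $c=\delta/(1+2r\eta)$. Let $\p^*$ have density $c(1+\eta)$ on the intervals $(z_j-r,z_j+r)$ and density $c$ on the rest of $[-k/2,k/2]$. Its total variation distance from its shift by $1-s$ is at most $c(1-s)+c\eta(2r+(k-1)s)=\delta$. Its power is
\[
\frac{k^2-1}{12}+\frac{1/12+2\eta r^3/3}{1+2\eta r}=\frac{k^2-1}{12}+r^2,
\]
which is the stated value.

Let $R=T-T^*$ be the difference between the tails of a private $\p$ and of $\p^*$. Every unit interval in the support of $\p^*$ has $\p^*$-mass $\delta$. So $R(z_j+t)$ is nondecreasing in $j$ for $|t|\le1/2$. Outside the support $L'R\ge0$, and hence
\begin{equation}\label{eq:zero}
V_p(\p)-V_p(\p^*)=\int_\R L'R\ge\sum_{j<k}\int_{-1/2}^{1/2}L'(z_j+t)R(z_j+t)\,dt .
\end{equation}

Put $Q(z)=-\sum_{j<k-1}R(z_j+z)$ and define $m$ as in Theorem~\ref{thm:lower}. For $r<t<1/2$ and $[z,z+s]\subset[-r,r]$, use Lemma~\ref{lem:alt} with $s=1-2t$, $y_{2j}=z_j-1+t$ and $y_{2j+1}=z_j+z$. For $T^*$ the alternating sum is $kcs-(k-1)c(1+\eta)s=0$. Subtracting gives
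\[
\sum_{j<k}[R(z_j+t)-R(z_j-t)]\ge m(1-2t).
\]
Multiply by $2t$ and integrate. Apply Lemma~\ref{lem:split} with $\nu(s)=(1-s)/2$ on $(0,1-2r)$ and $\mu(s)=(1+\eta)s/2$ on $(0,2r)$. The first moments agree by the choice of $r$, and $\nu-\mu$ is decreasing. Using $m(2t)\ge Q(t)-Q(-t)$, we obtain
\[
\sum_{j<k}\int_{r<|t|<1/2}2tR(z_j+t)\,dt+(1+\eta)\sum_{j<k-1}\int_{-r}^r2tR(z_j+t)\,dt\ge0 .
\]
Subtract this expression from the right side of \eqref{eq:zero} with $p=2$. For $|t|>r$ the remaining coefficient of $R(z_j+t)$ is $2z_j$. For $|t|<r$ it is $2z_j-2\eta t$ if $j<k-1$, and $2z_j+2t$ if $j=k-1$. In both cases the coefficients increase with $j$ and sum to zero. By Chebyshev's sum inequality the remainder is nonnegative.

For $p=1$ and $k$ even, take $\p^*$ uniform on $[-k/2,k/2]$ instead. Then \eqref{eq:zero} still holds, and its coefficients $\operatorname{sign}(z_j)$ are nondecreasing with sum zero.

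Finally, $V_p^*(0,\tau)\le V_p^*(\e,\delta)\le V_p^*(0,\delta)$. The function $V_p^*(0,\cdot)$ is convex, hence continuous on $(0,1)$, which gives the limits.
\end{proof}

Uniform noise, the limit of Tulap noise as $\e\to0$, has power $1/(12\delta^2)$. The saving in Theorem~\ref{thm:zero} is of order $\delta$, so the exponent $3$ in Theorem~\ref{thm:uniform} is best possible for $p=2$.

\section{Comparison with the Truncated Laplacian Mechanism}\label{sec:compare}

Let $V_p^{\TL}$ be the cost of the truncated Laplacian mechanism. Theorem~\ref{thm:uniform} is precise enough to measure its excess over the optimum.

\begin{corollary}
Uniformly as $(\e,\delta)\to(0,0)$,
\[
V_1^{\TL}-V_1^*=\frac\e{24}+O(\tau^2),\qquad V_2^{\TL}-V_2^*=\frac\e{12}V_1^{\TL}+O(\tau).
\]
\end{corollary}
\begin{proof}
Put $U=\frac12+u\delta$, so that $\tau=2U\tanh(\e/2)$. Write $x\ge0$ as $j+t$ with $|t|\le1/2$. The truncated Laplacian and Tulap tails are the positive parts of $Ue^{-\e x}-u\delta$ and $b^j(U-\tau t)-u\delta$. These two expressions differ by $f_0(x)(\e t^2/2+O(\e^2))$, where $f_0(x)=\e Ue^{-\e x}$ is the truncated Laplacian density on $[0,A_0]$.

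On that interval $L'f_0$ is unimodal and $O(\tau^{2-p})$. The two cutoffs differ by less than one. Ignoring their difference and replacing $t^2$ by its mean $1/12$ therefore changes the cost difference by $O(\e\tau^{2-p})$. So
\[
V_p^{\TL}-V_p^{\Tu}=\Big(\frac\e{24}+O(\e^2)\Big)\,2\int_0^{A_0}L'f_0+O(\e\tau^{2-p}).
\]
The factor $2\int_0^{A_0}L'f_0$ is $1$ for $p=1$ and $2V_1^{\TL}=O(1/\tau)$ for $p=2$. Since $\e=O(\tau)$, Theorem~\ref{thm:uniform} completes the proof.
\end{proof}

Theorem~\ref{thm:lower} also applies far from the small-$\delta$ regime. The table gives two cases with $n=1$. The figures are rounded evaluations and are not used in any proof.

\begin{center}
\begin{tabular}{lccccc}
\hline
Cost & $\e$ & $\delta$ & Truncated Laplacian & Tulap & Comb staircase\\
\hline
Amplitude & $\log2$ & $0.2376\ldots$ & $0.666$ & $0.640$ & $0.624$\\
Power & $1$ & $0.2$ & $0.577$ & $0.528$ & $0.512$\\
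\hline
\end{tabular}
\end{center}

The first row is an instance of Corollary~\ref{cor:closed}. The second is the running example of \citet{SLW}. There the balance equations give $\gamma\approx0.400$, $r\approx0.254$ and $A\approx1.625$, inside the required interval $[1.600,1.908]$. The function $\sigma$ decreases except for one jump of about $0.06$, at a point where $\chi\approx0.11$, so \eqref{eq:split} holds. At their sensitivity of $360$, the comb staircase has standard deviation $257.68$. This is the value they obtained by large-scale linear programming.

\section{Conclusion and Discussion}\label{sec:concl}

A staircase with one tooth per step, whose height is set by $\eta_n=b^n/S_n$, exactly minimizes noise amplitude or power on a substantial part of the high privacy region. The improvement over a plain staircase comes from the allowance left unused at shifts shorter than the sensitivity.

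We have not found the exact optimum for every $(\e,\delta)$. Between the intervals of Theorem~\ref{thm:main} a relative gap $O(\e^3\delta)$ remains. Where the conditions of Theorem~\ref{thm:lower} fail, we have only Theorem~\ref{thm:uniform}, whose relative bound says nothing for large $\e$. We have not computed $c_0$, although the conditions of Theorem~\ref{thm:lower} can be checked directly for any given parameters.

\begin{thebibliography}{99}

\bibitem[Awan and Ramasethu(2024)]{AR24}
J.~Awan and A.~Ramasethu. Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance. \emph{Journal of Machine Learning Research}, 2024. arXiv:2308.08343.

\bibitem[Awan and Slavkovi\'c(2018)]{AS18}
J.~Awan and A.~Slavkovi\'c. Differentially private uniformly most powerful tests for binomial data. In \emph{NeurIPS}, 2018. arXiv:1805.09236.

\bibitem[Dwork et~al.(2006a)]{DKMMN06}
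C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov and M.~Naor. Our data, ourselves: privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006.

\bibitem[Dwork et~al.(2006b)]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Geng et~al.(2019)]{GDGK19}
Q.~Geng, W.~Ding, R.~Guo and S.~Kumar. Optimal noise-adding mechanism in additive differential privacy. In \emph{AISTATS}, 2019. arXiv:1809.10224.

\bibitem[Geng et~al.(2020)]{GDGK20}
Q.~Geng, W.~Ding, R.~Guo and S.~Kumar. Privacy and utility tradeoff in approximate differential privacy. arXiv:1810.00877. Published as Tight analysis of privacy and utility tradeoff in approximate differential privacy, \emph{AISTATS}, 2020.

\bibitem[Geng and Viswanath(2016a)]{GV16a}
Q.~Geng and P.~Viswanath. The optimal noise-adding mechanism in differential privacy. \emph{IEEE Transactions on Information Theory}, 62:925--951, 2016.

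\bibitem[Geng and Viswanath(2016b)]{GV16b}
Q.~Geng and P.~Viswanath. Optimal noise adding mechanisms for approximate differential privacy. \emph{IEEE Transactions on Information Theory}, 62:952--969, 2016.

\bibitem[Liu et~al.(2026)]{LSW26}
H.~Liu, A.~Selvi and W.~Wiesemann. Mind the gap: mixtures of Gaussians in approximate differential privacy. arXiv:2605.28078, 2026.

\bibitem[Selvi et~al.(2024)]{SLW}
A.~Selvi, H.~Liu and W.~Wiesemann. Differential privacy via distributionally robust optimization. arXiv:2304.12681, version of December 2024.

\bibitem[Soria-Comas and Domingo-Ferrer(2013)]{SD13}
J.~Soria-Comas and J.~Domingo-Ferrer. Optimal data-independent noise for differential privacy. \emph{Information Sciences}, 250:200--214, 2013.

\end{thebibliography}
\end{document}
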